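# Two-mode Networks: Differentially Private Synthetic Graphs that Preserve the Motif Counts of Every Node

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy degree sequence of a two-mode network can be denoised into a synthetic graph in polynomial time. Degrees, however, say little about how nodes interact. In this paper we construct private synthetic graphs that also preserve the number of copies of each small connected subgraph at each node. For fixed $k$ and $0<\epsilon\le1$, we give a polynomial-time, $\epsilon$-edge differentially private algorithm whose output is a simple bipartite graph. Suppose the input has at most $n$ nodes in each mode and degrees at most $D$. Then, with high probability, every node's count of every connected motif on $h\le k$ nodes has additive error $O(D^{h-2}(\log n)^6/\epsilon)$. No model is assumed. When $D\ge1/\epsilon$ and both modes have at least $D$ nodes, this error is optimal in the worst case up to the logarithmic factor, even under weak edge differential privacy. We also exhibit three fixed statistics, built from motif counts, for which denoising is NP-hard at every inverse-polynomial accuracy.

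**Keywords:** Differential privacy, Motif count, Sparse network, Synthetic graph, Two-mode network

## 1. Introduction

A two-mode network records which actors take part in which events, such as directors in boards or users in forum threads. Its simplest summary is the degree sequence. Many questions concern larger configurations. Two-paths starting at an actor count encounters with other actors, four-cycles count repeated encounters, and the proportion of three-paths that close into four-cycles measures clustering. Such configurations are called motifs. They are the usual ingredients of exponential random graph models for two-mode data (Wang et al., 2009).

When affiliations are sensitive, a curator would like to publish a synthetic network that satisfies differential privacy (Dwork et al., 2006) and can be analyzed in place of the real one. For degrees this is well understood. Following Hay et al. (2009) and Karwa and Slavković (2016), Wang, Yan, Jiang and Leng (2022) perturb the degrees and compute a nearest bipartite degree sequence by a Havel–Hakimi algorithm. They show that the resulting estimator in the bipartite $\beta$-model can be as efficient as the non-private one. Their discussion identifies the obstacle to going further: real networks contain interactions, and no comparable denoising procedure is available for the statistics that measure them.

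Other private synthetic graphs are designed for cuts (Gupta et al., 2012; Eliáš et al., 2020, 2026) or spectra (Fan et al., 2026). Those guarantees say little about an individual node. For instance, replacing a node's entire neighborhood changes the adjacency matrix by only $O(\sqrt D)$ in operator norm. Peng and Xu (2025) preserve triangle-motif cuts, with error about $n^{5/2}$ on dense graphs, which is a fraction $n^{-1/2}$ of the largest count. Proserpio et al. (2014) fit a graph to noisy motif statistics by Markov chain Monte Carlo, without a polynomial-time accuracy guarantee. To our knowledge, no earlier polynomial-time algorithm preserves general motif counts at every node to the accuracy of the privacy noise.

Our contributions are as follows. First, we give such an algorithm, up to logarithmic factors, for every degree bound $D$. Relative to the largest possible count, its error is about $1/(\epsilon D)$, and we prove a matching lower bound. Second, we deduce that Lipschitz functions of the normalized counts have the same limiting distribution, at rate $\sqrt D$, in the synthetic and real networks when $\epsilon\sqrt D/(\log n)^6\to\infty$. This needs no independence assumption. Third, we show that the obstacle noted by Wang et al. (2022) is real: recovering a graph from node statistics of this kind is NP-hard, even approximately. Our algorithm avoids it by returning to the data with adaptively chosen linear queries. The main tool is a second-order counting lemma that holds at each node and uses the absence of odd cycles in two-mode motifs.

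Section 2 defines motif counts. Section 3 states the main results, Section 4 develops the algorithm, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Motif counts in a two-mode network

There are $m$ events and $n$ actors, with $m\le n$ and $n\ge2$. Number the nodes $1,\dots,d$, where $d=m+n$. A *dyad* is an event–actor pair. We represent a network by its symmetric $d\times d$ adjacency matrix $X$, and write $\mathbf 1_e$ for the adjacency matrix of the single dyad $e$. For a positive integer $D$, let $\mathcal K_D$ be the convex set of symmetric matrices supported on dyads, with entries in $[0,1]$ and row sums at most $D$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

Fix $k\ge2$. Each node has one of at most $k$ public types, which may simply be its mode. A *motif* $H$ is a connected bipartite graph on $h\le k$ vertices, called *positions*, with a root $o$ and a type for each position. Its count at node $v$ is

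$$N_H(M;v)=\sum_{\phi:\ \phi(o)=v}\ \prod_{xy\in E(H)}M_{\phi(x)\phi(y)}\prod_x w_x(\phi(x)).\tag{1}$$

Here $\phi$ maps positions to nodes, and $w_x$ is the indicator of the type of $x$. We also use (1) with general weights $w_x\in[0,1]^d$. A single edge gives the degree. Throughout, $C$ denotes constants depending only on $k$.

We repeatedly use the following **tree bound**. Suppose each edge of a graph carries a symmetric matrix with entries in $[-1,1]$ and absolute row sums at most $D$. Fix the images of a set of positions that meets every component. Then the absolute sum of the products in (1) over the $r$ remaining positions is at most $D^r$. To see this, retain a spanning forest and sum from its leaves.

The tree bound has three consequences for networks in $\mathcal K_D$.

- Every count is at most $D^{h-1}$.
- Changing one dyad changes the vector $(N_H(X;v))_v$ by at most $CD^{h-2}$ in $\ell_1$. Laplace noise calibrated to this class therefore has scale $D^{h-2}/\epsilon$.
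- Non-injective maps contribute at most $CD^{h-2}$ to (1). Theorem 1 therefore also holds for injective counts and, by inclusion–exclusion, for induced counts.

## 3. Differentially private synthetic networks

### 3.1 Differential privacy

A mechanism $Q$ is *$\epsilon$-edge differentially private* if

$$Q(S\mid X)\le e^\epsilon Q(S\mid X')\tag{2}$$

for every measurable set $S$ and all networks $X,X'$ differing in one dyad. Privacy parameters add under adaptive composition, and post-processing is free.

The weak edge differential privacy of Wang et al. (2022) requires (2) for fewer pairs. Condition (ii) of their definition still forces (2) whenever $X'$ is obtained by deleting an edge of $X$. Our algorithm satisfies the full definition, while our lower bound uses only these deletion inequalities.

### 3.2 Accuracy at every node

**Theorem 1.** *Fix $k\ge2$. There is a polynomial-time algorithm that takes a two-mode network $X$, a public integer $D\ge1$ and $\epsilon\in(0,1]$, and outputs a simple two-mode network $Y$ on the same nodes, with the following properties.*

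*(i) It is $\epsilon$-edge differentially private on all inputs.*

*(ii) If $X\in\mathcal K_D$, then with probability at least $1-1/n$, simultaneously for all motifs $H$ with $2\le h\le k$ positions,*

$$\max_v|N_H(Y;v)-N_H(X;v)|\le C\,\frac{D^{h-2}(\log n)^6}{\epsilon}.$$

*On the same event, $Y\in\mathcal K_{2D}$ and $\|Y-X\|^2\le CD(\log n)^6/\epsilon$.*

Running time is measured in operations on real numbers. If no degree bound is public, one can be obtained from a Laplace release of the maximum degree.

**Proposition 1.** *Let the types be the two modes, let $D\le m$ and $\epsilon\le1$, and let $H$ be a motif with $h\ge2$ whose edges join events to actors. Suppose a mechanism satisfies (2) for edge deletions. If, for every network $X\in\mathcal K_D$, it estimates all $N_H(X;v)$ within $\alpha$ with probability at least $0.9$, then*

$$\alpha\ge\tfrac12D^{h-2}\min(D,1/\epsilon).$$

Thus requiring the output to be an actual network, and requiring polynomial time, together cost at most a polylogarithmic factor.

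Let $t(X)$ be the array of all normalized counts $N_H(X;v)/D^{h-1}$. The next statement is immediate from Theorem 1.

**Corollary 1.** *Let $X$ have any distribution with $\mathbb P(X\in\mathcal K_D)\to1$ as $n\to\infty$. Suppose $\epsilon\le1$ and $\epsilon\sqrt D/(\log n)^6\to\infty$. If the functions $g_n$ are uniformly Lipschitz in the maximum norm, then*

$$\sqrt D\,\{g_n(t(Y))-g_n(t(X))\}\to0\quad\text{in probability}.$$

Any limit theorem for $g_n(t(X))$ at rate $\sqrt D$ therefore holds unchanged for the synthetic network. An example is an actor's clustering coefficient, provided its three-path count is of order $D^3$. For $D$ of order $n$, the condition on $\epsilon$ agrees up to logarithms with the one Wang et al. (2022) use for degrees alone.

### 3.3 Hardness of denoising

Take $m=n$. For events $i,j$, put $z_{ij}=8(X^2)_{ij}/n-2$, a rescaled number of common actors. Let $\mathcal U$ be the set of triples in $\{0,1,2\}^3$ whose minimum occurs at least twice, and let $F(z)=\prod_{u\in\mathcal U}\|z-u\|^2$. Define three statistics for each event $i$, with sums over events:

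$$\frac1n\sum_j\frac{z_{ij}(z_{ij}-1)}2,\qquad \frac1n\sum_j\frac{z_{ij}(3-z_{ij})}2,\qquad \frac1{n^2}\sum_{j,l}F(z_{ij},z_{il},z_{jl}).\tag{3}$$

Each is a fixed polynomial in normalized motif counts and their averages over nodes. Theorem 1, with $D=n$ and a suitable $k$, preserves them within $C(\log n)^6/(\epsilon n)$.

**Theorem 2.** *Fix $c>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm can take the exact statistics (3) of an arbitrary network and, with probability at least $2/3$, return a network whose statistics are all within $n^{-c}$ of them.*

The same holds for noisy statistics whenever the noise can be simulated in polynomial time.

## 4. Constructing the synthetic network

We may assume that $n$ is large in terms of $k$ and that $(\log n)^6/\epsilon\le D\le n$. A larger $D$ can be replaced by $n$, and in the other cases the empty network satisfies Theorem 1. Put

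$$\sigma=(\log n)^4/\epsilon,\qquad \eta=\sigma\log n,\qquad \mu=\sqrt{D\eta}.$$

### 4.1 Linear queries and a first approximation

The *sensitivity* of a linear map $A$ is $\max_e\|A(\mathbf 1_e)\|$. We access $X$ only through *queries* $A(X)+\sigma s\zeta$, where $s$ is a public bound on the sensitivity. The noise $\zeta$ comes from the following lemma, with $a_e=A(\mathbf 1_e)/s$.

**Lemma 1.** *Let $a_1,\dots,a_N$ have norm at most one, where $N\le n^2$, and let $b=10\sqrt{\log n}$. The density*

$$f(z)\propto\sup_{\xi\in\mathbb R^N}\exp\Big(-\tfrac12\Big\|z-\sum_e\xi_ea_e\Big\|^2-b\|\xi\|_1\Big)$$

*is log-concave and satisfies $f(z+ta_e)\le e^{b|t|}f(z)$. It is within $n^{-40}$ of the standard Gaussian in total variation.*

Each query is thus $(b/\sigma)$-private, while its accuracy can be analyzed with Gaussian noise. The construction is a Lipschitz envelope, related to the extension method of Borgs et al. (2018).

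**Proposition 2.** *Using $O((\log n)^3)$ queries and polynomial time, one can compute $W_*\in\mathcal K_D$ such that, if $X\in\mathcal K_D$, then $\|W_*-X\|\le C\mu$ with probability at least $1-n^{-3}$.*

Private spectral approximation under a degree bound is studied by Fan et al. (2026); see also Eliáš et al. (2026) on cuts. Both work with $(\epsilon,\delta)$-privacy. We prove the version we need, without claiming priority for its rate. The proof uses noisy power iteration (Hardt and Price, 2014) and a complex-analytic argument inspired by Sutter et al. (2017).

### 4.2 A second-order counting lemma

Let $B$ be a rooted bipartite graph on $\beta\le k$ positions, with weights $w_x\in[0,1]^d$. Writing $M=W+\Delta$ gives

$$N_B(M;v)=\sum_{S\subseteq E(B)}T_S(v),\tag{4}$$

where $T_S$ has $\Delta$ on the edges of $S$ and $W$ on the others. Call $S$ *exceptional* if $S=\{ox,xy\}$ is a two-edge path starting at the root.

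**Lemma 2.** *Let $B$ be 2-connected, let $M,W\in\mathcal K_{2D}$, and suppose $\|\Delta\|\le C\mu$. Suppose also that*

$$\sum_{a\in[d]^s}\Big(\sum_u\Delta_{vu}\,w_x(u)\prod_{l=1}^sM_l(u,a_l)\Big)^2\le C\mu^2D^s\tag{5}$$

*for every node $v$, every position $x$ with $s=\deg_B(x)-1$, and all $M_1,\dots,M_s\in\{M,W\}$. Then every non-exceptional $S$ with $|S|\ge2$ satisfies*

$$\max_v|T_S(v)|\le C\mu^2D^{\beta-3}=C\eta D^{\beta-2}.$$

It remains to enforce (5) and to match the linear and exceptional terms. Three rounds of linear queries suffice.

### 4.3 The algorithm

A *round* specifies at most $C$ linear maps of sensitivity at most $C$. It also specifies at most $Cd^2$ functionals $q(M)=\langle c,A(M)\rangle$, where $A$ is one of these maps and $\|c\|\le1$. One query of the stacked maps gives estimates $\hat q$. The round ends by computing a new *fit*, which minimizes

$$\max\Big\{\|M-W_*\|/\mu,\ \max_q|q(M)-\hat q|/\eta\Big\}\tag{6}$$

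over $M\in\mathcal K_D$ to additive accuracy one. The inner maximum includes the functionals of all rounds so far. This is a convex program.

Stage $h$ treats together all motifs $H$ on $h$ positions whose root is not a cut vertex. Let $W$ be the fit at the start of the stage. The root lies in a unique block $B$, which is an edge or is 2-connected; let $\beta$ be its number of positions. The motif consists of $B$ with a smaller rooted motif $H_x$ attached at each position $x$, possibly just $x$ itself. Give $B$ the public weights

$$w_x(u)=N_{H_x}(W;u)/D^{|H_x|-1}\in[0,1].\tag{7}$$

**Round 1.** For each position $x$ of $B$, with $s=\deg_B(x)-1$, and all nodes $v,t$, use

$$q_{x,v,t}(M)=\sum_uM_{vu}\,w_x(u)\,\{(W^2)_{ut}/D\}^s.$$

Call the new fit $W'$.

**Round 2.** For each edge $e$ of $B$, use $J_{e,v}(M)$, defined as $D^{2-\beta}$ times the count at $v$ with $M$ on $e$ and $W'$ elsewhere. For each exceptional $S=\{ox,xy\}$, also use $\ell_{S,v,t}(M)$. This is $D^{3-\beta}$ times the count with $\phi(o)=v$, $\phi(x)=t$, the edge $ox$ omitted, $M$ on $xy$, and $W'$ elsewhere. Call the new fit $W''$.

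**Round 3.** For each exceptional $S$, use

$$r_{S,v}(M)=D^{-1}\sum_tM_{vt}\,\ell_{S,v,t}(W''-W').$$

Section A.5 verifies that these functionals have the required form. The last fit is fractional, and independent rounding could disturb even the degrees by $\sqrt D$. We instead round one binary digit at a time (Lovász et al., 1986), using the Gram–Schmidt walk (Bansal et al., 2018).

**Lemma 3.** *From the last fit $\overline W$, one can compute in polynomial time, with probability at least $1-n^{-3}$, a network $Y\in\mathcal K_{2D}$ such that $\|Y-\overline W\|\le C\sqrt{D\log n}$ and $|q(Y-\overline W)|\le C\log n$ for every functional $q$ used above.*

**Algorithm 1**

1. Compute $W_*$ by Proposition 2 and take it as the first fit.
2. For $h=2,\dots,k$, carry out the three rounds of stage $h$.
3. Round the last fit to $Y$ by Lemma 3. If any step aborts, let $Y$ be empty.
4. With probability $n^{-2}$, output a uniformly random two-mode network. Otherwise output $Y$.

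The last step absorbs the small error in sampling the noise.

## 5. Discussion

Up to logarithmic factors, the accuracy available for degrees in a private synthetic two-mode network is available for every connected motif of bounded size, at every node.

Several limitations remain. The error is additive and calibrated to the maximum degree, so rare motifs and low-degree nodes can have large relative error. Network-wide totals inherit the sum of the node errors, which exceeds the noise needed to release one total alone. We therefore do not claim efficient estimation of the global parameters of an exponential random graph model. Separate degree bounds for the two modes, and motifs with odd cycles in one-mode networks, are left open. The running time is $n^{O(k)}$, the constants are not optimized, and we report no numerical study.

## Appendix A.

### A.1 Proof of Lemma 1

Log-concavity follows by partial maximization of a concave function. Shifting $\xi_e$ by $t$ gives the ratio bound.

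Write $A\xi=\sum_e\xi_ea_e$, and let $g$ be standard Gaussian with density $\varphi$. Taking $\xi=0$ shows that $f\ge\varphi/Z$, where

$$Z=\mathbb E\exp\sup_\xi\{\langle g,A\xi\rangle-\tfrac12\|A\xi\|^2-b\|\xi\|_1\}.$$

It suffices to prove $Z\le1+n^{-40}$.

The Gaussian infimum-convolution inequality (Bobkov and Götze, 1999) states that, for Lipschitz $G$,

$$\mathbb E\exp\inf_y\{G(y)+\tfrac12\|g-y\|^2\}\le e^{\mathbb EG(g)}.$$

For compact $\Xi$, apply it to $G_\Xi(y)=\sup_{\xi\in\Xi}\{\langle y,A\xi\rangle-b\|\xi\|_1\}$. Since $\inf\sup\ge\sup\inf$, the expression defining $Z$, restricted to $\xi\in\Xi$, is at most $e^{\mathbb EG_\Xi(g)}$.

Put $R=\max_e|\langle g,a_e\rangle|$. Then $\mathbb ER\le\sqrt{2\log 2N}\le b/4$ and $\mathbb E(R-b)_+\le Ne^{-b^2/2}/b$. On the ball $\|\xi\|_1\le b$ we get $\mathbb EG_\Xi\le b\,\mathbb E(R-b)_+\le n^{-48}$. On the shell $jb\le\|\xi\|_1\le(j+1)b$, with $j\ge1$, we get $\mathbb EG_\Xi\le-jb^2/2$. Hence

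$$Z\le\exp(n^{-48})+\sum_{j\ge1}n^{-50j}\le1+n^{-40}.\qquad\blacksquare$$

In the accuracy proofs below we replace all noise by Gaussian noise. The total cost in probability is at most $n^{-39}$.

### A.2 Proof of Proposition 2

We use Theorem 1 of Raskutti et al. (2010). Let $g_1,\dots,g_p$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^d$, with $\max_v\Sigma_{vv}\le s^2$. With probability $1-O(e^{-cp})$, for an absolute $c>0$, every $\delta\in\mathbb R^d$ satisfies

$$\|\Sigma^{1/2}\delta\|\le4\Big(\frac1p\sum_i\langle g_i,\delta\rangle^2\Big)^{1/2}+36s\sqrt{\frac{\log d}p}\,\|\delta\|_1.\tag{8}$$

Suppose we have $W\in\mathcal K_D$ with $\|X-W\|\le\Lambda$. We show how to halve $\Lambda$ whenever $\Lambda\ge8C_0\mu$, for an absolute constant $C_0$ specified below. Set

$$\theta=\tfrac1{24},\quad \gamma=\frac\theta{3\Lambda},\quad T=\lceil\theta^{-2}\log n\rceil,\quad p=\lceil D/\sigma\rceil,$$

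$$s_t=(1+\theta^2)^t,\qquad \nu_t=3\sigma s_{t-1}\sqrt{p(T+1)}.$$

Then $p\ge(\log n)^2$ and $\nu_t=O(\mu s_{t-1})$.

*A Gaussian recursion.* We will choose $U_1,\dots,U_T\in\mathcal K_D$. Put $\Delta_t=X-U_t$. For fixed matrices, define vectors $g_t^{(0)},\dots,g_t^{(T)}$ as follows. Let $g_t^{(0)}=g\sim N(0,I_d)$ for all $t$. For $j\ge1$, let $g_0^{(j)}=0$ and

$$g_t^{(j)}=g_{t-1}^{(j)}+\gamma\big(\Delta_tg_{t-1}^{(j-1)}+\nu_t\zeta_t^{(j)}\big),\tag{9}$$

where the $\zeta_t^{(j)}$ are independent standard Gaussian vectors. We maintain the invariant that every coordinate of every $g_t^{(j)}$ has standard deviation at most $s_t$.

*Choosing $U_t$.* Given $U_1,\dots,U_{t-1}$, simulate $p$ fresh independent copies of (9) up to time $t-1$. Step $r$ of the simulation needs one query $XG+\nu_r\zeta$, where the $p(T+1)$ columns of $G$ are the current vectors.

Abort if a row of $G$ has norm greater than $2s_{r-1}\sqrt{p(T+1)}$. This check uses only released information and ensures sensitivity at most $\nu_r/\sigma$. By the invariant and Gaussian norm concentration, it fails with probability at most $d(T+1)e^{-p/2}$.

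Make one more such query, with $r=t$. Write its answer in blocks as $R^{(j)}=XG^{(j)}+\nu_t\zeta^{(j)}$, where $G^{(j)}$ holds the $p$ copies of $g_{t-1}^{(j)}$. Choose $U_t\in\mathcal K_D$ such that $\|U_t-W\|\le2\Lambda$ and every row of every $U_tG^{(j)}-R^{(j)}$ has norm at most $3\nu_t\sqrt p$. Except with probability $d(T+1)e^{-p/2}$, the matrix $X$ satisfies these constraints with the smaller bounds $\Lambda$ and $2\nu_t\sqrt p$. Convex programming then finds $U_t$. If it does not, abort.

Every row of $\Delta_tG^{(j)}$ now has norm at most $5\nu_t\sqrt p$, and every row of $\Delta_t$ has $\ell_1$ norm at most $2D$. Inequality (8) is uniform in $\delta$, so it applies to these rows. For a fresh copy of the recursion, each coordinate of $\Delta_tg_{t-1}^{(j)}$ therefore has standard deviation at most

$$20\nu_t+72s_{t-1}D\sqrt{(\log d)/p}=O(\mu s_{t-1}).$$

The standard deviations at time $t$ are thus at most $s_{t-1}(1+C_0\gamma\mu)$, for an absolute $C_0$. This is at most $s_t$ because $\Lambda\ge8C_0\mu$. The invariant is preserved.

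*The average is accurate.* Write

$$P(z)=(I+z\gamma\Delta_T)\cdots(I+z\gamma\Delta_1)=\sum_{j=0}^Tz^jP_j.$$

By (9), $g_T^{(j)}$ equals $P_jg$ plus independent noise. Hence $\|P_j\|\le\|P_j\|_F\le\sqrt d\,s_T$. With $L=2T\theta^2$, we obtain

$$\|P(z)\|\le(T+1)\sqrt d\,e^{T\theta^2}\le e^L\qquad(|z|=1).$$

Each $\gamma\Delta_t$ is real symmetric with norm at most $\theta$. Therefore $\|P(iy)\|\le(1+\theta^2y^2)^{T/2}\le e^{Ly^2}$ for real $y$.

The real part of $2z/(1+z)$ equals one on the right unit semicircle, and is at least $y^2$ at $z=iy$ for $|y|\le1$. So, for a real unit vector $u$, the analytic function

$$u^\top P(z)u\,\exp\{-2Lz/(1+z)\}$$

has modulus at most one on the boundary of the right half-disc, and hence throughout it. It equals one at zero, so its derivative there along the positive axis is nonpositive. This gives $\gamma\sum_tu^\top\Delta_tu\le2L$. Applying the same argument to $P(-z)$ yields

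$$\Big\|X-\frac1T\sum_tU_t\Big\|\le\frac{2L}{\gamma T}=\frac\Lambda2.$$

Start from $W=0$ and $\Lambda=D$. At most $\log_2n$ halvings are needed, each using at most $T^2$ queries. There are polynomially many failure events, each of probability $O(e^{-c(\log n)^2})$. ∎

### A.3 Proof of Lemma 2

We first find edges $xx'$ and $yy'$ in $S$ such that $x,y$ are distinct, are not the root, and lie on the same side of $B$. For two disjoint edges, take their endpoints on the side opposite the root. For two adjacent edges, take their outer endpoints, which works unless the pair is exceptional. Any three edges include two that contain the root or two that avoid it, and neither pair is exceptional. So the required edges exist.

Expand every other occurrence of $\Delta$ as $M-W$. It suffices to bound a term in which these two edges carry $\Delta$ and all others carry $M$ or $W$.

Let $\phi$ assign all positions except $x,y$, with $\phi(o)=v$. Let $c(\phi)\in[0,1]$ be the product of the factors involving neither position. Let $\psi_x(\phi)$ be the sum, over the image of $x$, of the product of the factors involving $x$. Define $\psi_y$ likewise. Since $x$ and $y$ are not adjacent, the term equals $\sum_\phi c\,\psi_x\psi_y$. By Cauchy–Schwarz and symmetry, it is enough to show

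$$\sum_\phi c(\phi)\psi_x(\phi)^2\le C\mu^2D^{\beta-3}.\tag{10}$$

Let $Z$ be the set of neighbors of $x$ other than $x'$, and let $s=|Z|$. Then $\psi_x=(\Delta f)(\phi(x'))$, where $f\in[0,1]^d$ is the product of the remaining factors at $x$ and depends only on the images of $Z$. Let $R$ be the component of the root in $B-\{x',y\}$, with $R=\emptyset$ if $x'=o$. Recall that $B-y$ is connected.

*Case 1: $x\in R$.* Then $Z\subseteq R$. Each position outside $R\cup\{x',y\}$ is joined to $x'$ by a path avoiding $R$ and $y$. Summing over these positions costs at most $CD^{\beta-|R|-2}$.

Next discard the remaining factors of $c$ that involve $x'$, and sum over $\phi(x')$. This gives

$$\|\Delta f\|^2\le C\mu^2\sum_uf(u).$$

The sum over $u$ restores the position $x$ and its edges to $Z$. What remains is a count of the connected rooted graph $R$, which is at most $CD^{|R|-1}$. This proves (10).

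*Case 2: $x\notin R$.* Then $Z\cap R=\emptyset$, and $R\cup\{x'\}$ is connected and contains the root. Each position outside $R\cup Z\cup\{x',x,y\}$ is joined to $Z\cup\{x'\}$ by a path avoiding $x$ and $y$. Summing over these positions costs at most $CD^{\beta-|R|-s-3}$.

Discard the remaining factors of $c$ that involve $Z$. By (5), summing $\psi_x^2$ over the images of $Z$ costs at most $C\mu^2D^s$, whatever the image of $x'$. Finally, summing over $R\cup\{x'\}$ costs at most $CD^{|R|}$. This again proves (10). ∎

### A.4 Proof of Lemma 3

We use three published facts.

- For vectors $v_e$ of norm at most one, the Gram–Schmidt walk returns in polynomial time signs $\chi_e$ with $\mathbb E\exp\langle u,\sum_e\chi_ev_e\rangle\le e^{20\|u\|^2}$ for all $u$ (Bansal et al., 2018).
- If $\mathbb Ee^{\langle u,\chi\rangle}\le e^{K^2\|u\|^2}$ for all $u$, then the expectation of any norm of $\chi$ is at most $O(K)$ times that for a standard Gaussian vector. This is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).
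- If a set of dyads has at most $r$ members at each node, then $\mathbb E\|\sum_eg_e\mathbf 1_e\|\le\sqrt{2r\log2d}$ for independent standard Gaussians $g_e$ (Tropp, 2015, Theorem 4.1.1).

Let $A$ stack the maps of all rounds and the row-sum map. Its sensitivity is at most $C$. Round the entries of $\overline W$ down to multiples of $2^{-j_0}$, where $j_0=\lceil3\log_2n\rceil$. This changes all relevant quantities by at most $C/n$.

For $j=j_0,\dots,1$, let $O_j$ be the dyads whose current entries are odd multiples of $2^{-j}$. For $e\in O_j$, form a vector from the $e$th coordinate vector followed by $A(\mathbf 1_e)$. Scale these vectors by a common constant, run the walk, and add $2^{-j}\sum_{e\in O_j}\chi_e\mathbf 1_e$. The entries stay in $[0,1]$ and become multiples of $2^{1-j}$.

While row sums are at most $2D$, the set $O_j$ has at most $2^{j+1}D$ members at each node. By the three facts, a union bound and Markov's inequality, the following hold together with probability at least $1/2$:

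- every functional and row sum changes by at most $C2^{-j}\log n$;
- the update has operator norm at most $C2^{-j/2}\sqrt{D\log n}$.

These bounds can be checked without $X$. Repeat the step until they hold, aborting after $n$ attempts. Summing over $j$ gives the stated bounds and keeps the row sums below $D+C\log n\le2D$. ∎

### A.5 Proof of Theorem 1

*Form of the functionals.* For $W\in\mathcal K_D$ and $w\in[0,1]^d$, define

$$A_{W,w,s}(M)(v,a)=D^{-s/2}\sum_uM_{vu}\,w(u)\prod_{l=1}^sW_{ua_l},\qquad a\in[d]^s.$$

Its sensitivity is at most $\sqrt2$, since $\sum_aW_{ua}^2\le D$. The functional $q_{x,v,t}$ pairs $A_{W,w_x,s}(M)(v,\cdot)$ with the vector $(D^{-s/2}\prod_lW_{ta_l})_a$, whose norm is at most one.

For $S=\{ox,xy\}$, let $s=\deg_B(y)-1$. The $s$ neighbors of $y$ other than $x$ do not include $o$, because $B$ is bipartite. Let $c(a)$ be the weighted count in $W'$ of $B-y$, with $ox$ omitted, $o,x$ sent to $v,t$, and these neighbors sent to $a$. Since $B-y$ is connected, the tree bound gives

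$$\|c\|_1\le D^{\beta-3},\qquad\|c\|_\infty\le D^{\beta-3-s}.$$

Thus $\|c\|\le D^{\beta-3-s/2}$. The functional $\ell_{S,v,t}$ pairs $A_{W',w_y,s}(M)(t,\cdot)$ with $D^{3-\beta+s/2}c$, which has norm at most one.

The bound on $\|c\|_1$ also gives $|\ell_{S,v,t}(W''-W')|\le2D$. Hence the map $(r_{S,v})_v$ has sensitivity at most $4$. The map $(J_{e,v})_v$ has sensitivity at most $2$, by the tree bound with both endpoints of $e$ fixed. In these two cases the functionals are coordinates of the map.

*Privacy and running time.* All sensitivity bounds hold for every input, either by construction or by a public check. There are at most $C(\log n)^3$ queries. With exact noise, their total privacy cost is at most $C(\log n)^3b/\sigma\le\epsilon/2$.

The unnormalized density in Lemma 1 is $e^{-V}$, where $V$ is evaluated by convex quadratic programming and

$$b\|z\|-b^2/2\le V(z)\le\|z\|^2/2.$$

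Such a log-concave density can be sampled within total variation $\delta$ in time polynomial in the dimension, $n$ and $\log(1/\delta)$ (Lovász and Vempala, 2006). Make the total sampling error at most $\epsilon n^{-2}2^{-mn}/10$. Step 4 gives every output probability at least $n^{-2}2^{-mn}$, so sampling changes each output probability by a factor within $1\pm\epsilon/10$. The implemented algorithm is therefore $\epsilon$-private. All counts, maps and convex programs have size $n^{O(k)}$.

*Accuracy.* Let $X\in\mathcal K_D$. Given the past, each error $\hat q-q(X)$ is Gaussian with standard deviation at most $C\sigma$. With probability at least $1-1/n$, all these errors are at most $\eta$, Proposition 2 and Lemma 3 succeed, and step 4 returns $Y$. We work on this event.

Call $M$ *consistent* after a round if $M\in\mathcal K_{2D}$, $\|M-X\|\le C\mu$, and $|q(M-X)|\le C\eta$ for all functionals used so far. The value of (6) at $X$ is at most $C$. Hence the fit from that round, all later fits, $X$ and $Y$ are consistent.

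We prove by induction on $h$ that every $M$ consistent after stage $h$ satisfies

$$|N_H(M;v)-N_H(X;v)|\le C\eta D^{h-2}\tag{11}$$

for all $v$ and all motifs on $h$ positions. For a single position the difference is zero.

If the root is a cut vertex, $N_H$ is the product of two smaller rooted counts, with sizes $h_1+h_2=h+1$. Then (11) follows from the induction hypothesis and the tree bound.

Otherwise, let $B$ be the root block with weights (7). Applying the induction hypothesis to $M$ and $W$ gives $N_{H_x}(M;u)/D^{|H_x|-1}=w_x(u)+O(\eta/D)$. Consequently

$$N_H(M;v)=D^{h-\beta}N_B(M;v)+O(\eta D^{h-2}),$$

and the same holds for $X$. It remains to compare $N_B(M;v)$ and $N_B(X;v)$. If $B$ is an edge, their difference is $J_{e,v}(M-X)=O(\eta)$.

Suppose $B$ is 2-connected, and put $\Delta=M-W'$. We verify (5) for the pair $M,W'$. Both matrices are consistent after Round 1, so

$$\|A_{W,w_x,s}(\Delta)(v,\cdot)\|^2=\sum_t\Delta_{vt}\,w_x(t)\,q_{x,v,t}(\Delta)\le CD\eta=C\mu^2.$$

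This is (5) with every $M_l$ equal to the stage's initial fit $W$. Replace these factors one at a time by $M$ or $W'$. Each is within $C\mu$ of $W$ in operator norm. Summing first over the index $a_l$ of the replaced factor shows that each replacement changes the vector indexed by $a$ by squared norm at most

$$C\mu^2\sum_u\Delta_{vu}^2\,(2D)^{s-1}\le C\mu^2D^s.$$

The triangle inequality gives (5), so Lemma 2 applies to the expansion (4) around $W'$.

For exceptional $S$, Round 2 gives $\ell_{S,v,t}(M-W'')=O(\eta)$. Therefore

$$T_S(v)=D^{\beta-3}\sum_t\Delta_{vt}\,\ell_{S,v,t}(\Delta)=D^{\beta-2}r_{S,v}(\Delta)+O(\eta D^{\beta-2}).$$

Collecting the terms of (4), with $S$ ranging over exceptional sets,

$$N_B(M;v)=N_B(W';v)+D^{\beta-2}\Big(\sum_eJ_{e,v}+\sum_Sr_{S,v}\Big)(M-W')+O(\eta D^{\beta-2}).$$

Subtract the same formula for $X$. Each $J_{e,v}(M-X)$ and $r_{S,v}(M-X)$ is $O(\eta)$, so the difference is $O(\eta D^{\beta-2})$. This proves (11). Taking $M=Y$ completes the proof. ∎

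### A.6 Proof of Proposition 1

Let $X$ be complete on $D$ events and $D$ actors, with all other nodes isolated. Choose a non-isolated node $v$ in the root's mode. Obtain $X'$ by deleting $r=\min(D,\lceil1/\epsilon\rceil)$ edges at $v$. Then $N_H(X;v)-N_H(X';v)\ge rD^{h-2}$.

Suppose $\alpha<rD^{h-2}/2$. The estimate exceeds the midpoint of the two counts with probability at least $0.9$ under $X$ and at most $0.1$ under $X'$. Applying (2) $r$ times gives $0.9\le0.1e^{\epsilon r}\le0.1e^2$, a contradiction. ∎

### A.7 Proof of Theorem 2

We reduce from 3-Partition, which is NP-complete with integers written in unary (Garey and Johnson, 1979). An instance consists of positive integers $a_1,\dots,a_{3q}$ with sum $L$, where $L/q$ is an integer and $L/(4q)<a_l<L/(2q)$. It asks for a partition into $q$ groups of equal sum. We may assume that $L$ is large.

Let $r$ be the least power of two above $3q$. Choose $n$, polynomial in $L$ and divisible by $2rL$, with $n^{-c}\le L^{-16}$. Assign $na_l/L$ events to item $l$. Give them the label $a_l$ and the target statistics $(a_l/L,\,1/q,\,0)$.

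*A partition gives a network with these statistics.* The nonconstant rows of a Sylvester–Hadamard matrix, with coordinates repeated, give $3q$ subsets of a set of $n/2$ actors. Each has size $n/4$, and any two intersect in $n/8$ actors. On one half of the actors, give each item its own subset. On the other half, give each group its own subset. Join each event to the subsets of its item and its group.

Then $z_{ij}$ equals $2$ within an item, $1$ between different items of one group, and $0$ otherwise. The targets are attained exactly.

*A network within $n^{-c}$ of the targets gives a partition.* Round each $z_{ij}$ to the nearest $\hat z_{ij}\in\{0,1,2\}$. The polynomial $F$ is at least a constant times the squared distance to $\mathcal U$. Thus, for each $i$ and uniformly random $j,l$, the rounded triple lies outside $\mathcal U$ with probability $O(L^{-16})$, and $\mathbb E_j|z_{ij}-\hat z_{ij}|=O(L^{-8})$. If $i$ has label $a$, the first two statistics give

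$$\mathbb P_j(\hat z_{ij}=2)=a/L+O(L^{-8}),\qquad \mathbb P_j(\hat z_{ij}\ge1)=1/q+O(L^{-8}).$$

Sample $L^5$ events independently, and put $\delta=1/(10L^2)$. By a union bound and Hoeffding's inequality, the following hold together with positive probability.

- Every triple of distinct sample indices has its rounded values in $\mathcal U$. Hence $\hat z=2$ and $\hat z\ge1$, made reflexive, define nested equivalence relations. Call their classes fine and coarse.
- The fine class of an index with label $a$ has relative size within $\delta$ of $a/L$. Every coarse class has relative size within $\delta$ of $1/q$.
- Each label $a$ has frequency within $\delta$ of $a\,\#\{l:a_l=a\}/L$.

Since $2\delta<1/L$, all members of a fine class share one label. There are at most $2L$ fine classes, and $(2L+1)\delta<1/L$. By integrality, there are exactly $\#\{l:a_l=a\}$ fine classes with label $a$. For the same reason, the labels of the fine classes in each coarse class sum to exactly $L/q$. This is the required partition.

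Run the supposed algorithm on the targets, within its time bound, and check its output. This decides 3-Partition with one-sided error. ∎
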